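# Time-inconsistent singular control problems: Exploding rates and Identification of the discount function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what one stationary equilibrium strategy reveals about the time preferences behind it. The setting is singular control of a one-dimensional diffusion with known dynamics and known running cost. We consider the mild threshold strategies of Bodnariu, Lindensjö and Rodosthenous, with a rate that explodes at an inaccessible threshold and is bounded away from it. If the data are smooth and non-degenerate at the threshold, such a strategy is an equilibrium for at most one weighted discount function. We then allow general continuously differentiable discount functions with an integrable envelope. If the explosion is regular, all those that make the strategy an equilibrium give the same cost function, up to a constant. Under a square-integrability condition we describe this set exactly, through the spectrum of the controlled diffusion. In inventory control with geometric Brownian motion and quadratic cost, every non-exponential weighted discount function whose rates have finite variance and are bounded away from zero has a mild threshold equilibrium when the volatility is small. That strategy is an equilibrium for no other discount function in our class, weighted or not. With a non-degenerate absorbing boundary, identification fails outside the weighted class.

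## 1 Introduction

This paper concerns the inverse problem of time-inconsistent singular control. A decision maker pushes a diffusion downwards at unit cost, pays a running cost, and discounts both with a function $h$. An observer knows the dynamics and the costs and sees the equilibrium strategy. Can the observer recover $h$?

We use the game-theoretic approach of Strotz [21]; see [4] for an overview. Liang, Luo and Yuan [15] developed it for reflecting singular controls, and later extensions include [6, 7, 9, 13]. The work closest to ours is that of Bodnariu, Lindensjö and Rodosthenous [5]. They introduced *mild threshold* strategies, whose rate explodes at a point that the state never reaches. They proved a verification theorem for the weighted discount functions of [10], and constructed such an equilibrium in an inventory model with two equally likely, widely separated discount rates. All these papers go from preferences to behaviour.

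The opposite direction is a long-standing concern in economics. Non-exponential discounting can be observationally equivalent to exponential discounting [3], and stopping probabilities do not reveal present bias when the payoff distribution is unknown [11]. Results in dynamic discrete choice concern finitely many discount parameters and use restrictions on unknown utilities [1, 2, 18]. In [23, Section 7.9], a discount function is recovered, under structural assumptions, from a time-dependent feedback on a finite horizon. We know of no earlier result that recovers a general discount function from one stationary strategy.

A reflecting barrier is a single number, so little can be expected from it. An exploding rate carries more information, but only locally: it shows that the marginal value equals the unit cost where the rate is positive, and elsewhere it gives inequalities. We prove that this is enough. Our contributions are as follows.

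1. **Weighted discounting.** If the data are smooth near the threshold $\beta$ and $(f+\mu)''(\beta)\ne0$, where $f$ is the running cost and $\mu$ the drift, then the strategy determines the entire distribution of discount rates (Proposition 3.5 and Theorem 4.1(iii)). The distribution need not be determined by its moments.
2. **General discounting.** For a regular explosion (Definition 3.4), the strategy determines the equilibrium cost up to a constant, including where no control is exerted. Under a square-integrability condition we find all compatible discount functions (Theorem 4.1 and Corollary 4.2).
3. **Complete identification.** In the inventory model of [5], a regular mild threshold equilibrium that waits near zero determines $h$ among all discount functions of Definition 2.2 (Theorem 5.1).
4. **Existence.** In that model, such equilibria exist at small volatility for every non-degenerate distribution of rates with finite variance and support bounded away from zero (Theorem 5.2).

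The mechanism is that the explosion gives the cost flow a singularity which is visible at every high frequency of the controlled diffusion. Two compatible discount functions must then have exponentially close Laplace transforms, a conclusion of the same form as in Simon's local Borg–Marchenko theorem [20]. We pass from local to global information through bounds on powers of the generator, as in the theory of elliptic iterates [14] and antilocality [19]. Non-uniqueness uses a Müntz-type construction as in [16]. The problem also resembles the recovery of the temporal factor of a heat source, treated in [8] with observations over a time interval.

Section 2 gives the model, and Section 3 the strategies and the equilibrium notion. Section 4 contains the identification theorem, and Section 5 the case study. Two technical proofs are in the Appendix.

## 2 Problem formulation

### 2.1 The mathematical model

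Given a Brownian motion $W$ and a non-decreasing adapted control $D$, the state satisfies
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t-dD_t,\qquad X_{0-}=x\in(l,r),$$
and is killed if it reaches $l$. We write $a=\sigma^2/2$ and $\mathbf A=a\partial_x^2+\mu\partial_x$.

**Assumption 2.1** (Standing assumption). The functions $\mu$ and $\sigma>0$ are Lipschitz on $(l,r)$, and $r$ is inaccessible without control. The running cost $f:[l,r)\to[0,\infty)$ is continuous and non-decreasing, with $f(l)=0$.

These are the assumptions of [5]. The normalisation $f(l)=0$ changes the cost of every control by the same amount. All functions are set to zero after killing.

### 2.2 The time-inconsistent cost criterion

The cost of a control is $\mathbb E_x\int_0^\infty h(t)\big(f(X_t)\,dt+dD_t\big)$.

**Definition 2.2.** The class $\mathcal D$ of *discount functions* consists of the non-negative, non-increasing $h\in C^1[0,\infty)$ with $h(0)=1$ for which $h+|h'|$ is bounded by a non-increasing integrable function. We call $h$ a *weighted discount function* (WDF) if $h(t)=\int e^{-qt}dF(q)$ for a probability distribution $F$ on $(0,\infty)$ with $\int(q^{-1}+q^2)\,dF<\infty$.

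Every WDF lies in $\mathcal D$. A hat denotes the Laplace transform. For a WDF with mean rate $\bar q=\int q\,dF$, the Nevanlinna representation of a reciprocal Cauchy transform [17, Proposition 2.2] reads
$$\frac1{\hat h(\lambda)}=\lambda+\bar q-\int\frac{\rho(dp)}{\lambda+p},\tag{2.1}$$
where $\rho$ is a positive measure of total mass $|\rho|=\operatorname{Var}F$. Since $\hat h$ is analytic and positive to the right of $-\inf\operatorname{supp}F$, the measure $\rho$ is carried by $[\inf\operatorname{supp}F,\infty)$. Letting $\lambda\downarrow0$ gives
$$\int p^{-1}\rho(dp)=\bar q-\underline q,\qquad \underline q:=1/\hat h(0)>0.$$

## 3 Mild threshold strategies & Equilibrium definition

### 3.1 Mild threshold control strategies

**Definition 3.1.** A *mild threshold strategy* $(u,\beta)$ consists of $\beta\in(l,r)$ and a càdlàg rate $u:(l,\beta)\to[0,\infty)$ with finitely many jumps on compact intervals. We require that $u$ is bounded near $l$ and that
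$$u(\beta-)=S(\beta-)=\infty,\qquad\text{where } S'(x)=\exp\int^x\frac{u-\mu}{a}.$$

Apart from boundedness near $l$, this is the class of [5, Section 3.2]. Below $\beta$ the control is $dD_t=u(X_t)dt$. The state equation has a unique strong solution, which never reaches $\beta$. From $x\ge\beta$ the state first jumps to $\beta-\delta$, and costs are taken in the limit $\delta\downarrow0$.

Fix such a strategy. Its cost flow, speed measure and generator are
$$c=f+u,\qquad m(dx)=\frac{dx}{aS'},\qquad \mathbf G=\mathbf A-u\partial_x=\frac{d}{dm}\frac{d}{dS}.$$
Let $P_t$, $R_q$ and $\tau_y$ denote the semigroup, resolvent and hitting times on $(l,\beta)$. On $L^2(m)$ we have $P_t=e^{-tH}$, where $H\ge0$ is self-adjoint and acts as $-\mathbf G$ [12]. For $k\in L^1(0,\infty)$ put
$$T_k=\int_0^\infty k(t)P_t\,dt .$$
The letters $C,\varepsilon$ denote positive constants that may change from line to line.

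We need three elementary facts. First, fix $y_0>l$. We have $S'(z)\le CS'(z')$ for $y_0\le z\le z'$, and $(1/S')'=(\mu-u)m'$. Hence
$$\mathbb E_x\int_0^{\tau_y}(1+c)(X_t)\,dt=\int_y^xS'(z)\int_z^\beta(1+c)\,dm\,dz\le C(x-y),\quad y_0\le y<x<\beta.\tag{3.1}$$

Second, suppose that near $\beta$ a function $\phi$ is bounded and $\mathbf G\phi$ is $m$-integrable. Then $\phi'/S'$ has a limit at $\beta$, which is zero because $S(\beta-)=\infty$. Thus
$$\phi'(x)=-S'(x)\int_x^\beta\mathbf G\phi\,dm.\tag{3.2}$$

Third, Itô's formula for a smooth function that vanishes near $l$ and equals $x$ near $\beta$ gives $\sup_x\mathbb E_x\int_0^1c(X_t)dt<\infty$. Therefore
$$g:=R_1c\quad\text{is bounded, and}\quad(1-\mathbf G)g=c.$$

For $h\in\mathcal D$, the continuation cost as valued $t$ time units earlier is
$$w_h(t,x)=\int_0^\infty h(t+s)P_sc(x)\,ds\quad(x<\beta),$$
and $w_h(t,x)=w_h(t,\beta-)+h(t)(x-\beta)$ for $x\ge\beta$. Set
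$$J_h=w_h(0,\cdot),\qquad K_h=\partial_tw_h(0,\cdot).$$

By the third fact, $w_h$ and $\partial_tw_h$ are bounded and continuous in $t$, uniformly in $x<\beta$. By (3.1) and the strong Markov property they are jointly continuous, also across $\beta$. Differentiating $P_tg$ and $P_tJ_h$ in $t$ gives $P_t(g-c)$ and $-P_t(c+K_h)$, respectively. Consequently
$$J_h=g+T_{h+h'}\,g,\qquad \mathbf GJ_h+c+K_h=0\qquad\text{on }(l,\beta).\tag{3.3}$$
In particular $J_h$ is $C^1$ there, and $C^2$ where $u$ is continuous.

For a WDF, (2.1) says that $h'+\bar qh$ is the convolution of $h$ with $t\mapsto\int e^{-pt}\rho(dp)$. Then (3.3) becomes
$$(\bar q-\mathbf G)J_h=c+\int R_pJ_h\,\rho(dp).\tag{3.4}$$

### 3.2 Equilibrium

A deviation at $x$ is either an immediate jump or a continuous control. As in [5], the latter consists of a locally bounded feedback rate, possibly combined with downward reflection at $x$. It is used until the exit time $\theta$ from $(x-\epsilon,x+\epsilon)$.

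**Definition 3.2.** The strategy $(u,\beta)$ is an *equilibrium for* $h\in\mathcal D$ if $J_h(x)\le J_h(y)+x-y$ for $l<y<x<r$, and every continuous deviation $(\tilde X,\tilde D)$ at every $x$ satisfies
$$\limsup_{\epsilon\downarrow0}\frac{J_h(x)-\mathbb E_x\big[\int_0^\theta h(t)\big(f(\tilde X_t)dt+d\tilde D_t\big)+w_h(\theta,\tilde X_\theta)\big]}{\mathbb E_x\theta}\le0.\tag{3.5}$$

For a WDF these are the conditions of [5, Section 3.6]. A jump to $l$ itself, which is also allowed there, is covered by continuity whenever $J_h(l+)=0$. The next lemma adapts the parts of their verification theorem that we need.

**Lemma 3.3.**

(a) *If $J_{h_1}-J_{h_2}$ is constant and $K_{h_1}=K_{h_2}$ on $(l,r)$, then $(u,\beta)$ is an equilibrium for both $h_1$ and $h_2$ or for neither.*

(b) *In equilibrium, $J_h'=1$ near $\beta$.*

(c) *If $J_h\in C^2(l,r)$, $J_h'\le1$ and $\mathbf AJ_h+f+K_h\ge0$, then $(u,\beta)$ is an equilibrium for $h$.*

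*Proof.* Uniformly over the states $y$ visited by the deviation, $\mathbb E_y\theta\to0$ and $\mathbb E_y\tilde D_\theta\le2\epsilon+C\mathbb E_y\theta\to0$. The Markov property gives
$$\mathbb E_x\int_0^\theta t\,(dt+d\tilde D_t)=\mathbb E_x\int_0^\theta(\theta-s+\tilde D_\theta-\tilde D_s)\,ds=o(\mathbb E_x\theta).$$
The numerator in (3.5) therefore equals
$$J_h(x)-\mathbb E_x[J_h(\tilde X_\theta)+\tilde D_\theta]-(f+K_h)(x)\,\mathbb E_x\theta+o(\mathbb E_x\theta).$$
This proves (a), and Itô's formula gives (c).

For (b), take $\tilde D=0$ at a continuity point of $u$. By (3.3), the ratio in (3.5) tends to $u(x)(1-J_h'(x))$. Since $u>0$ near $\beta$, we get $J_h'\ge1$ there. The jump condition gives $J_h'\le1$. ∎

### 3.3 Regular explosions

**Definition 3.4.** The strategy $(u,\beta)$ is *regular* if $\mu,\sigma,f$ are $C^\infty$ near $\beta$, $u$ is $C^\infty$ on a left neighbourhood of $\beta$, and
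$$\lim_{x\uparrow\beta}(\beta-x)u(x)\in(0,\infty),\qquad u^{(n)}(x)=O\big((\beta-x)^{-1-n}\big)\quad\text{for every }n.$$

This condition involves only what the observer knows. Under weighted discounting it follows from equilibrium, as we prove in the Appendix.

**Proposition 3.5.** *Let $\mu,\sigma,f$ be $C^\infty$ near $\beta$, with $(f+\mu)''(\beta)\ne0$. If $(u,\beta)$ is an equilibrium for some WDF, then it is regular.*

## 4 An identification theorem for mild threshold control strategies

Suppose that $c\in L^2(m)$ near $l$. Then $g\in L^2(m)$, because the remaining part of $c$ is in $L^1(m)$ and has a bounded resolvent. In this case we define
$$\Sigma=(0,\infty)\cap\operatorname{supp}(\text{spectral measure of }g\text{ with respect to }H).$$
The set $\Sigma$ depends on the dynamics, the cost and the strategy, but not on $h$.

**Theorem 4.1** (Identification). *Let $(u,\beta)$ be a regular mild threshold strategy that is an equilibrium for $h_1\in\mathcal D$, and let $h_2\in\mathcal D$.*

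(i) *Suppose $(u,\beta)$ is an equilibrium for $h_2$ with a running cost $\tilde f$ such that $\tilde f-f$ is constant near $\beta$. Then, for some $\varepsilon>0$,*
$$\hat h_1(\lambda)-\hat h_2(\lambda)=O(e^{-\varepsilon\sqrt\lambda}),\qquad\lambda\to\infty.$$

*In the remaining statements the running cost is $f$.*

(ii) *The strategy is an equilibrium for $h_2$ if and only if $J_{h_1}-J_{h_2}$ is constant on $(l,r)$.*

(iii) *If $h_1,h_2$ are WDFs and the strategy is an equilibrium for $h_2$, then $h_1=h_2$.*

(iv) *If $c\in L^2(m)$ near $l$, then the strategy is an equilibrium for $h_2$ if and only if $\hat h_1=\hat h_2$ on $\Sigma$.*

The proof occupies Section 4.1.

**Corollary 4.2.** *Assume the setting of Theorem 4.1(iv).*

(a) *If $\sum_{\lambda\in\Sigma}\lambda/(1+\lambda^2)=\infty$, in particular if $\Sigma$ is uncountable, then the strategy is an equilibrium for no element of $\mathcal D$ other than $h_1$.*

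(b) *Suppose $\sum_{\lambda\in\Sigma}1/\lambda<\infty$, and let $0<t_0<t_1$ with $h_1'<0$ on $[t_0,t_1]$. Then there is a non-zero $\eta\in C_c^\infty(t_0,t_1)$ such that the strategy is an equilibrium for $h_1+\epsilon\eta\in\mathcal D$ for all small $|\epsilon|$.*

*If $l$ is finite and $\sigma(l+)>0$, then the integrability condition and the summability in* (b) *both hold.*

*Proof.* For (a), the function $\hat h_1-\hat h_2$ is bounded and analytic in the right half-plane. Unless it vanishes identically, its zeros satisfy the Blaschke condition.

For (b), enumerate $\Sigma=\{\lambda_n\}$ and consider
$$E(\lambda)=\prod_{n>n_0}\Big(1-\frac\lambda{\lambda_n}\Big)\frac{\sinh(2\lambda/\lambda_n)}{2\lambda/\lambda_n}.$$
Each factor has modulus at most one on the imaginary axis. The exponential type of $E$ is at most $3\sum_{n>n_0}1/\lambda_n$, which is small for large $n_0$. Multiply $E$ by $\prod_{n\le n_0}(\lambda-\lambda_n)$ and by the Laplace transform of a smooth bump supported inside $(t_0,t_1)$. By the Paley–Wiener theorem, the product is $\hat\eta$ for a real, non-zero $\eta\in C_c^\infty(t_0,t_1)$. Now apply Theorem 4.1(iv).

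If $l$ is finite and $\sigma(l+)>0$, then $m$ is finite and $H^{-1}$ has kernel $S(x\wedge y)-S(l)$. Its trace is $\int_l^\beta S'(z)\,m((z,\beta))\,dz<\infty$. ∎

**Remark 4.3.** If $h_1$ is a non-exponential WDF, then $(\log h_1)''>0$, and the small perturbations in (b) preserve this. So "weighted" cannot be weakened to "decreasing impatience" in Theorem 4.1(iii).

**Remark 4.4** (Knowledge of the cost). By (i) and Watson's lemma, knowing $f$ only near $\beta$ determines all derivatives of a smooth $h$ at zero. This identifies $h$ among discount functions that are analytic on $[0,\infty)$. Some knowledge of $f$ is necessary. If $l=0$, $\mu=0$, $f(x)=qx$ and $h(t)=e^{-qt}$, then every mild threshold strategy costs $x$ and is an equilibrium, whatever $q>0$ is.

### 4.1 Proof of Theorem 4.1

#### 4.1.1 Contributions from a distance

Call a function $v(t,x)$ *Gevrey on* a set $E$ if
$$\sup_{t>0,\ x\in E}|\partial_t^nv(t,x)|\le C^{n+1}(2n)!\qquad\text{for all }n\ge0.$$
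The following lemma is proved in the Appendix.

**Lemma 4.5.** *Let $l<y_0<y<y'<\beta$, and let $\phi$ be a bounded function of time. Then*

- *$\mathbb E_x[\phi(t-\tau_y);\,\tau_y\le t]$ is Gevrey on $[y',\beta)$;*
- *$\mathbb E_x[\phi(t-\tau_{y'});\,\tau_{y'}\le t\wedge\tau_{y_0}]$ is Gevrey on $(y_0,y]$.*

*The constants depend on $\phi$ only through a bound for $|\phi|$, and are locally uniform in $y_0$.*

Let $\mathcal N$ be the linear space of bounded functions $\Phi$ on $(l,\beta)$ such that $P_t\Phi(x)$ is Gevrey on some left neighbourhood of $\beta$. It is invariant under every $T_k$. It also contains each bounded $\Phi$ that equals a constant $C_0$ on some $[y,\beta)$, since then
$$P_t\Phi(x)-C_0=\mathbb E_x[P_{t-\tau_y}\Phi(y)-C_0;\ \tau_y\le t],\qquad x>y.$$

#### 4.1.2 The explosion is visible at every high frequency

For $\lambda>0$, let $\psi_\lambda$ solve the Volterra equation
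$$\psi_\lambda(x)=1-\lambda\int_x^\beta S'(z)\int_z^\beta\psi_\lambda\,dm\,dz,$$
so that $\mathbf G\psi_\lambda=-\lambda\psi_\lambda$. Write $\langle\cdot,\cdot\rangle$ for integration of a product against $m$, and $I_n=(\beta-nd,\beta)$.

**Lemma 4.6.** *There is $\kappa>0$ such that the following hold for all small $d>0$.*

(a) *We have $|\psi_\lambda|\le1$ on $I_7$. For $\phi\in C_c^\infty(I_7)$ and every $n$, $\langle\phi,\psi_\lambda\rangle=O(\lambda^{-n})$.*

(b) *If $\chi$ is smooth, equals one near $\beta$ and vanishes outside $I_1$, then $\langle\chi g,\psi_\lambda\rangle\ge\varepsilon\lambda^{-\kappa-1}$ for all large $\lambda$.*

*Proof. Step 1: Change of variable.* Put $z=\int_x^\beta a^{-1/2}$. Then $\mathbf G=\partial_z^2+\alpha\partial_z$ and $m=M(z)dz$, where
$$\alpha=\frac{M_z}{M}=\frac{u-\mu+a'/2}{\sqrt a}.$$
By regularity, $z\alpha\to\kappa>0$ and $zc\to c_0>0$ as $z\downarrow0$. The $n$-th $z$-derivatives of $\alpha$ and $c$ are $O(z^{-1-n})$. Choose $d$ so that everything is smooth on $I_8$ and $\kappa/2\le z\alpha\le2\kappa$ there.

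The energy $(\partial_z\psi_\lambda)^2+\lambda\psi_\lambda^2$ starts at $\lambda$ and has derivative $-2\alpha(\partial_z\psi_\lambda)^2\le0$. Hence $|\psi_\lambda|\le1$ and $|\partial_z\psi_\lambda|\le\sqrt\lambda$. Repeated integration by parts now gives (a).

*Step 2: Rescaling.* Let $\omega=\sqrt\lambda$ and, in the variable $z$, put
$$c_\omega(\xi)=\frac{(\chi c)(\xi/\omega)}{\omega},\qquad M_\omega(\xi)=\frac{M(\xi/\omega)}{M(1/\omega)},\qquad\Psi_\omega(\xi)=\psi_\lambda(\xi/\omega).$$
Then
$$\langle\chi c,\psi_\lambda\rangle=M(1/\omega)\int c_\omega\Psi_\omega M_\omega\,d\xi .$$
As $\omega\to\infty$ we have $c_\omega\to c_0/\xi$ and $M_\omega\to\xi^\kappa$, with $M_\omega\le\xi^{\kappa/2}+\xi^{2\kappa}$. By Step 1 and the Volterra equation, $\Psi_\omega$ converges locally uniformly to the bounded solution of
$$\Psi''+\kappa\Psi'/\xi+\Psi=0,\qquad\Psi(0)=1.$$
This is a normalised Bessel function of order $(\kappa-1)/2$, and [22, Section 13.2] gives
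$$\int_0^\infty e^{-\delta\xi}\xi^{\kappa-1}\Psi(\xi)\,d\xi=\Gamma(\kappa)(1+\delta^2)^{-\kappa/2},\qquad\delta>0.\tag{4.1}$$

*Step 3: The tail.* Let $\vartheta$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Put $\vartheta_R=\vartheta(\cdot/R)$ for $R\ge1$. Dominated convergence gives
$$\int\vartheta_Rc_\omega\Psi_\omega M_\omega\,d\xi\longrightarrow c_0\int\vartheta_R\,\xi^{\kappa-1}\Psi\,d\xi .$$
The operator $\mathbf G_\omega=M_\omega^{-1}\partial_\xi M_\omega\partial_\xi$ satisfies $\mathbf G_\omega\Psi_\omega=-\Psi_\omega$. The derivative bounds of Step 1 give
$$|\mathbf G_\omega^n((1-\vartheta_R)c_\omega)|\le C_n\,\xi^{-1-2n}\mathbf 1_{\{\xi\ge R\}},$$
uniformly in $\omega$ and $R$. Moving $\mathbf G_\omega$ across the integral $n\ge\kappa+1$ times, we find
$$\int(1-\vartheta_R)c_\omega\Psi_\omega M_\omega\,d\xi=O(1/R)\quad\text{uniformly in }\omega.$$

The same estimate holds for the triple $(e^{-\delta\xi}/\xi,\Psi,\xi^\kappa)$, uniformly in $\delta$. Letting $\delta\downarrow0$ in (4.1) therefore shows that $\int\vartheta_R\xi^{\kappa-1}\Psi\,d\xi=\Gamma(\kappa)+O(1/R)$. We conclude that
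$$\langle\chi c,\psi_\lambda\rangle\sim c_0\Gamma(\kappa)M(1/\omega),\qquad\text{and}\qquad M(1/\omega)\ge\varepsilon\lambda^{-\kappa}.$$

*Step 4.* By (3.2), Green's identity has no boundary term at $\beta$. Thus
$$(1+\lambda)\langle\chi g,\psi_\lambda\rangle=\langle(1-\mathbf G)(\chi g),\psi_\lambda\rangle.$$
Since $(1-\mathbf G)(\chi g)-\chi c\in C_c^\infty(I_7)$, part (b) follows from (a) and Step 3. ∎

#### 4.1.3 Unique continuation from the threshold

**Proposition 4.7.** *If $k\in L^1(0,\infty)$ and $T_kg\in\mathcal N$, then $|\hat k(\lambda)|\le Ce^{-\varepsilon\sqrt\lambda}$ for $\lambda\ge0$.*

*Proof. Step 1: An auxiliary operator.* Take $d$ so small that Lemma 4.6 applies and $P_tT_kg$ is Gevrey on $I_3$. Let $g_1=\chi g$, with $\chi$ as in that lemma. Let $g_2=\chi_2g$, where $\chi_2$ is smooth, equals one on $I_4$ and vanishes outside $I_5$.

For $y\in[\beta-7d,\beta-6d]$, let $Q_t$ be the semigroup of $X$ killed at $y$. All constants below are independent of $y$. The Green kernel of $Q$ is $S(x\wedge x')-S(y)$, which has finite trace by (3.1). So $L^2((y,\beta),m)$ has an orthogonal basis of eigenfunctions.

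These eigenfunctions are, up to scaling, exactly the $\psi_\lambda$ with $\psi_\lambda(y)=0$. Indeed, an eigenfunction $e$ satisfies $e'/S'\to0$ and $e=O(S)$ at $\beta$. The finite trace gives $S(x)\,m((x,\beta))\to0$, so the Wronskian of $e$ and $\psi_\lambda$ is zero.

*Step 2: Two local bounds.* Put
$$U_i(s,x)=\int_0^\infty k(t)\,Q_{t+s}g_i(x)\,dt,\qquad s>0.$$
Since $g_2=g$ on $I_4$, the strong Markov property at $\tau_{\beta-4d}$ and Lemma 4.5 show that $Q_tg_2-P_tg$ is Gevrey on $I_3$. Hence
$$U_2(s,\cdot)=P_sT_kg+\int_0^\infty k(t)(Q_{t+s}g_2-P_{t+s}g)\,dt$$
is Gevrey on $I_3$. Since $g_1$ vanishes outside $I_1$, stopping at $\tau_{\beta-d}$ shows that $U_1$ is Gevrey on $(y,\beta-3d]$. Together these give, in the norm of $L^2((y,\beta),m)$,
$$\|\partial_s^nU_1\|\le C^{n+1}(2n)!+\|\partial_s^n(U_2-U_1)\|.\tag{4.2}$$

*Step 3: Absorbing the last term.* For $s>0$,
$$\|\partial_s^nU_1\|^2=\sum_{\lambda:\,\psi_\lambda(y)=0}\lambda^{2n}e^{-2s\lambda}|\hat k(\lambda)|^2\frac{\langle g_1,\psi_\lambda\rangle^2}{\|\psi_\lambda\|^2}<\infty.\tag{4.3}$$
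The same formula holds for $U_2-U_1$ with $g_2-g_1\in C_c^\infty(I_7)$. By Lemma 4.6 there is $\Lambda$ such that
$$|\langle g_2-g_1,\psi_\lambda\rangle|\le\tfrac12\langle g_1,\psi_\lambda\rangle\qquad\text{for }\lambda\ge\Lambda.$$
The last term of (4.2) is therefore at most $\frac12\|\partial_s^nU_1\|+C\Lambda^n$. It follows that $\|\partial_s^nU_1\|\le C^{n+1}(2n)!$, uniformly in $s$ and $y$.

*Step 4.* For every large $\lambda$, Sturm's comparison theorem gives a zero $y$ of $\psi_\lambda$ in $[\beta-7d,\beta-6d]$. Use this $y$, keep one term of (4.3), and let $s\downarrow0$. Since $\|\psi_\lambda\|^2\le m(I_7)$, Lemma 4.6(b) yields
$$|\hat k(\lambda)|\le\lambda^{\kappa+1-n}\,C^{n+1}(2n)!\qquad\text{for all }n.$$
Take $n$ to be the integer part of a small multiple of $\sqrt\lambda$. ∎

**Proposition 4.8.** *If $k\in L^1(0,\infty)$ and $T_kg$ is constant near $\beta$, then it is constant on $(l,\beta)$, and $P_tT_kg=T_kg$ for all $t$.*

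*Proof.* Let $C_0$ be the constant. Take a compact interval $E\subset(l,\beta)$ such that $T_kg=C_0$ near its right end. Choose $y\in(l,\min E)$ and split $g=g^++g^-$, with $g^+=g\mathbf 1_{[y,\beta)}\in L^2(m)$.

Proposition 4.7 and the spectral theorem give $\|H^nT_kg^+\|\le C^{n+1}(2n)!$. By Lemma 4.5 and the backward equation, the function $\mathbf G^nT_kg^-=\int k(t)\,\partial_t^nP_tg^-\,dt$ obeys the same bound pointwise near $E$. So $\Phi_n=\mathbf G^n(T_kg-C_0)$ satisfies
$$\|\Phi_n\|_{L^1(E)}\le C^{n+1}(2n)!.$$

Suppose $\Phi_0$ vanishes to the right of an interior point $x_0$ of $E$. Then so does every $\Phi_n$, and
$$\Phi_n(x)=\int_x^{x_0}(S(z)-S(x))\,\Phi_{n+1}(z)\,m(dz),\qquad x<x_0.$$
If $L$ bounds $S'$ and $m'$ on $E$, iteration gives
$$|\Phi_0(x)|\le L^{2n}\frac{(x_0-x)^{2n-1}}{(2n-1)!}\,C^{n+1}(2n)!.$$
This tends to zero when $x_0-x$ is below a positive number independent of $x_0$. After finitely many such steps, $\Phi_0=0$ on $E$. Hence $T_kg\equiv C_0$.

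If $l$ is inaccessible, then $P_t1=1$. If it is accessible, letting $x\downarrow l$ gives $C_0=0$. Invariance follows in both cases. ∎

#### 4.1.4 Proof of (i), (ii) and (iv)

Put $\eta=h_1-h_2$ and $k=\eta+\eta'$. Since $\eta(0)=0$, (3.3) gives
$$J_{h_1}-J_{h_2}=T_kg\quad\text{on }(l,\beta),\qquad\hat k(\lambda)=(1+\lambda)\hat\eta(\lambda).$$

*(i).* The cost of the strategy under $(\tilde f,h_2)$ is $J_{h_2}+T_{h_2}(\tilde f-f)$. By Lemma 3.3(b), it differs from $J_{h_1}$ by a constant near $\beta$. Since $T_{h_2}(\tilde f-f)\in\mathcal N$, we get $T_kg\in\mathcal N$. Apply Proposition 4.7.

*(ii).* Necessity follows from Lemma 3.3(b) and Proposition 4.8. Conversely, let $T_kg$ be constant. Then $K_{h_1}=K_{h_2}$ on $(l,\beta)$ by (3.3). Proposition 4.7 gives
$$\eta'(0)=k(0)=\lim_{\lambda\to\infty}\lambda\hat k(\lambda)=0.$$
Above $\beta$ we have $K_h(x)=K_h(\beta)+h'(0)(x-\beta)$, so $K_{h_1}=K_{h_2}$ there too. Apply Lemma 3.3(a).

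*(iv).* Here $T_kg=\hat k(H)g$. This belongs to $\ker H$ exactly when the continuous function $\hat k$ vanishes on $\Sigma$. Elements of $\ker H$ have zero Dirichlet energy and are constant. Conversely, a constant $T_kg$ lies in $\ker H$ by Proposition 4.8. So (iv) follows from (ii).

#### 4.1.5 Proof of (iii)

We remove all exponential decay from $\hat\eta$ and then apply Proposition 4.7 again. Suppose $\eta\not\equiv0$, and set
$$Z(z)=\hat\eta(z^2)=\int\frac{d(F_1-F_2)(q)}{q+z^2},\qquad\operatorname{Re}z>0.$$
This function is analytic. Since $|q+z^2|\ge(\operatorname{Re}z)^2$, we have $|Z|\le2$ for $\operatorname{Re}z\ge1$. It is also bounded on the sector $\Omega=\{|\arg z|\le3\pi/8\}$, where $|q+z^2|\ge q/\sqrt2$.

Let $s^*$ be the supremum of those $s\ge0$ for which $e^{sz}Z(z)$ is bounded on $[1,\infty)$. For such $s$, apply the Phragmén–Lindelöf principle in the two quadrants with vertex $1$, and then in the half-plane. It gives
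$$|Z(z)|\le2e^{-s(\operatorname{Re}z-1)},\qquad\operatorname{Re}z\ge1.$$
As $Z\not\equiv0$, we have $s^*<\infty$. Moreover, $e^{s^*z}Z(z)$ is bounded on $\Omega$.

Let $\Gamma$ consist of the two rays $\arg\lambda=\pm3\pi/4$, oriented upwards. For $s\le s^*$ define
$$k_s(t)=\frac1{2\pi i}\int_\Gamma e^{\lambda t}\,\ell_s(\lambda)\,d\lambda,\qquad\ell_s(\lambda)=\frac{\lambda}{(1+\lambda)^2}e^{s\sqrt\lambda}\,\hat\eta(\lambda).$$
Then $\|k_s\|_{L^1}\le C\int_\Gamma|\ell_s(\lambda)|\,|d\lambda|/|\lambda|<\infty$, and $\hat k_s=\ell_s$ by Cauchy's formula. The map $s\mapsto k_s\in L^1$ is continuous on $(-\infty,s^*]$. It extends holomorphically to $|\arg(s^*-s)|<\pi/8$.

For $s<0$, the same construction shows that $\lambda(1+\lambda)^{-3}e^{s\sqrt\lambda}$ is the transform of some $\nu\in L^1$ with $\int\nu=0$. Then $k_s=\nu*k$. By (ii) and Proposition 4.8,
$$T_{k_s}g=T_\nu T_kg=0.$$
Analytic continuation and continuity give $T_{k_{s^*}}g=0$. Proposition 4.7 now shows that $e^{(s^*+\varepsilon)z}Z(z)$ is bounded on $[1,\infty)$ for some $\varepsilon>0$. This contradicts the definition of $s^*$, and completes the proof of Theorem 4.1. ∎

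## 5 Case study: Inventory control

We now take the model of [5, Section 5], in which $\sigma>0$ is a constant:
$$(l,r)=(0,\infty),\qquad\mu=0,\qquad a(x)=\tfrac12\sigma^2x^2,\qquad f(x)=\tfrac12x^2.\tag{5.1}$$
Let $\gamma(p)=\frac12\big(1+\sqrt{1+8p/\sigma^2}\big)$, so that $\mathbf Ax^{\gamma(p)}=px^{\gamma(p)}$.

An exponential discounter with rate $q>\sigma^2$ reflects at $(\gamma(q)-1)(q-\sigma^2)/(\gamma(q)-2)$. The equilibrium barrier found in [5] for two nearby rates $q_1,q_2$ is
$$\frac{\sum_i(\gamma(q_i)-1)}{\sum_i(\gamma(q_i)-2)/(q_i-\sigma^2)}.$$
It lies between the barriers for $q_1$ and $q_2$, so it is also chosen by some exponential discounter. Mild thresholds behave very differently.

### 5.1 Identification among all discount functions

**Theorem 5.1.** *In the model* (5.1), *let $(u,\beta)$ be a mild threshold equilibrium for $h\in\mathcal D$, with $u=0$ near $0$. Assume that $h$ is a WDF or that the strategy is regular. Then $(u,\beta)$ is an equilibrium for no other element of $\mathcal D$.*

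This applies in particular to the explicit exploding rate of [5, Section 5.2].

*Proof.* The strategy is regular in both cases, by Proposition 3.5. Near $0$, the measure $m$ is a multiple of $x^{-2}dx$, so $c\in L^2(m)$ there.

Comparison with the uncontrolled process gives $P_t\sqrt x\le e^{-\sigma^2t/8}\sqrt x$. By Schur's test, $H\ge\sigma^2/8$. For $\lambda\ge\sigma^2/8$, a solution of $\mathbf G\psi=-\lambda\psi$ is, near $0$, the product of $\sqrt x$ and a trigonometric or affine function of $\log x$. No non-zero function of this form lies in $L^2(x^{-2}dx)$.

Thus $H$ has no eigenvalues. The spectral measure of $g\ne0$ has no atoms, so $\Sigma$ is uncountable. Apply Corollary 4.2(a). ∎

### 5.2 Existence of mild threshold control equilibria

**Theorem 5.2.** *Let $h$ be a non-exponential WDF with $q_0:=\inf\operatorname{supp}F>0$. For all sufficiently small $\sigma$, the model* (5.1) *has a regular mild threshold equilibrium $(u,\beta)$ with $\beta=\bar q$. For some $b\in(\underline q,\bar q)$, the rate vanishes on $(0,b)$ and is positive and increasing on $[b,\beta)$. This strategy is an equilibrium for no other element of $\mathcal D$.*

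The theorem covers all non-trivial finite mixtures of exponentials, and generalised hyperbolic discounting compounded with any positive interest rate. We do not claim that the equilibrium for a given $h$ is unique.

*Proof.* Put $\beta=\bar q$, $\gamma=\gamma(\beta)$ and $\mathbf L\phi=(a\phi')'$. With $\rho\ne0$ from (2.1), define
$$b_-=\underline q\Big(1+\frac1\gamma\Big),\qquad b_+=\beta-\frac12\int\frac{\rho(dp)}{p+\sqrt{p\beta}},\qquad\ell_0(x)=q_0(x-\underline q)-\sigma^2x.$$
Note that $b_+\in(\underline q,\beta)$ does not depend on $\sigma$. For small $\sigma$,
$$(\gamma+1)\sigma^2<q_0,\qquad b_-<b_+,\qquad\int_{b_+}^\beta\ell_0\,dx>a(\beta).\tag{5.2}$$
The first inequality gives $\ell_0>0$ on $[b_-,\beta]$, and $\gamma(p)>2$ for $p\ge q_0$.

*Step 1: Candidates.* Let $L=(1+\beta)(|\rho|+q_0)$. Let $\mathcal C$ be the set of concave non-decreasing functions $\varphi$ on $(0,1]$ with $\xi\le\varphi(\xi)\le1$. A *candidate* is a quadruple $(b,j_0,\ell,\varphi)$ with
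$$b\in[b_-,b_+],\qquad j_0\in[0,L],\qquad\ell_0\le\ell\le L\ \text{ on }(b_-,\beta),\qquad\varphi\in\mathcal C.$$
Use the weak $L^2$ topology for $\ell$ and the strong one for $\varphi$. The candidates then form a compact, convex, metrisable set. Given a candidate, put
$$j(x)=j_0+\int_b^x\ell,\qquad u(x)=\frac{j(x)}{\beta-x}\mathbf 1_{\{x\ge b\}},\qquad V(x)=\int_0^x\varphi\Big(\frac yb\wedge1\Big)dy.$$
By (5.2), $j(\beta)>a(\beta)$. So $S(\beta-)=S'(\beta-)=\infty$, and $(u,\beta)$ is a mild threshold strategy with a non-decreasing rate. Using its resolvent, define
$$z_p=(R_pV)',\qquad Y=\int R_pV\,\rho(dp),\qquad N=\int(V-pR_pV)\,\rho(dp)=-\mathbf GY,$$
and let $\zeta=Y'+x-\beta$. Then
$$a\zeta'=a-N\ \text{ on }(0,b),\qquad a\zeta'-u\zeta=j-(N-a)\ \text{ on }(b,\beta).\tag{5.3}$$

*Step 2: Estimates.* Two copies of $X$ driven by the same noise remain ordered. Their distance is a supermartingale, since $u$ is non-decreasing. Hence $0\le pz_p\le1$. It follows that $|N'|\le|\rho|$, $|N|\le\beta|\rho|$ and $\zeta\le x-\underline q$. On $(b,\beta)$ we also get
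$$N'=\int(1-pz_p)\,\rho(dp)\ge q_0\int(p^{-1}-z_p)\,\rho(dp)=q_0(x-\underline q-\zeta).\tag{5.4}$$

Let $R_p^0$ be the uncontrolled resolvent. Since $V'$ is concave on $(0,\infty)$, so is $(R_p^0V)'$. On $(0,b)$, the difference $R_p^0V-R_pV$ is a bounded non-negative solution of $\mathbf A\phi=p\phi$. It is therefore a non-negative multiple of $x^{\gamma(p)}$. As $\gamma(p)>2$, both $z_p$ and $\zeta$ are concave on $(0,b)$.

On that interval, $(p-\mathbf L)z_p=V'\ge x/b$ and $z_p(b)\ge0$. The operator $\mathbf L$ has constant coefficients in $\log x$, and the maximum principle for bounded functions gives
$$z_p(b\xi)\ge\frac{\xi-\xi^{\gamma(p)-1}}{p-\sigma^2}\ge\frac{\xi-\xi^{\gamma(p)-1}}p,\qquad 0<\xi\le1.$$

Define $\Xi=\int_0^1\zeta(b\xi)\,\xi^{\gamma-1}d\xi$. If $b=b_-$, then $\Xi\le b_-/(\gamma+1)-\underline q/\gamma=0$. If $b=b_+$, then
$$\gamma\Xi\ge\int\Big(\frac\gamma{\gamma+1}-\frac\gamma{\gamma+\gamma(p)-1}\Big)\frac{\rho(dp)}p+\frac{\gamma b_+}{\gamma+1}-\beta.$$
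As $\sigma\to0$, the right side tends to $\beta-b_+>0$. So, for small $\sigma$, every candidate with $b=b_+$ has $\Xi>0$.

*Step 3: A fixed point.* Let $v$ be the bounded solution of
$$(\beta-\mathbf L)v=x+Y'\ \text{ on }(0,b),\qquad v(b)=1.\tag{5.5}$$
The functions $xv'$ and $x^2v''$ are bounded. Green's identity with $x^{\gamma-1}$ gives $a(b)v'(b)=-b\,\Xi$.

Map a candidate to the candidate
$$\Big(\operatorname{proj}_{[b_-,b_+]}(b-\Xi),\quad (N-a)(b)^+,\quad\max\{(N-a)',\ell_0\},\quad\operatorname{proj}_{\mathcal C}v(b\,\cdot)\Big),$$
where the last projection is taken in $L^2(0,1)$.

This map is continuous. Along a convergent sequence of candidates, $u$ converges almost everywhere and locally boundedly, and $V$ converges uniformly. The functions $R_pV$ are uniformly Lipschitz and have locally bounded second derivatives. Every $C^1_{\rm loc}$ limit point is a bounded solution of the limiting resolvent equation. That solution is unique, since both endpoints are inaccessible. Dominated convergence now gives convergence of all four components.

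By the Schauder–Tychonoff theorem there is a fixed point. We work with it from now on.

*Step 4: The truncations are inactive.* The signs of $\Xi$ at $b_\pm$ force $\Xi=0$. Also $j\ge N-a$ on $[b,\beta)$, so $\zeta/S'$ is non-decreasing there by (5.3). It tends to zero at $\beta$, whence $\zeta\le0$ on $[b,\beta)$. Then (5.4) gives $(N-a)'\ge\ell_0$, so $\ell=(N-a)'$ on this interval.

Suppose $N(b)\le a(b)$. Then $\zeta'(b-)\ge0$, and concavity makes $\zeta$ non-decreasing on $(0,b)$. Since $\zeta(b)\le0$ and $\zeta(0+)<0$, this gives $\Xi<0$, a contradiction. Therefore $j=N-a>0$ on $[b,\beta)$. By (5.3), $\zeta/S'$ is constant there, and so $\zeta=0$ on $[b,\beta)$.

From $\Xi=0$ we get $v'(b)=0$. Then $\zeta(b)=0$ and (5.5) give $v''(b-)=0$. Since $\mathbf L$ commutes with $x^2\partial_x^2$,
$$(\beta-\mathbf L)(x^2v'')=x^2\zeta''\le0 .$$
The maximum principle yields $v''\le0$, and applied to (5.5) it yields $v\ge0$. So $v(b\,\cdot)\in\mathcal C$, and $V'=v$ on $(0,b)$. In particular $V\in C^2(0,\infty)$.

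*Step 5: Verification.* We have shown that $(\beta-\mathbf L)V'=x+Y'$ on $(0,\beta)$. Integrating from $0$ gives $(\beta-\mathbf A)V=f+Y$. Since $u(1-V')=0$, this reads
$$(\beta-\mathbf G)V=c+\int R_pV\,\rho(dp).$$
By Itô's formula and (3.4), both $V$ and $J_h$ are bounded fixed points of
$$\phi\mapsto R_\beta\Big(c+\int R_p\phi\,\rho(dp)\Big).$$
This map is a contraction in the supremum norm, because $\int p^{-1}\rho(dp)<\beta$. Hence $J_h=V$.

Thus $J_h\in C^2$ and $J_h'\le1$. By (3.3), $\mathbf AJ_h+f+K_h=0$ on $(0,\beta)$. Above $\beta$ this expression starts from zero and has derivative $x-\bar q\ge0$. Lemma 3.3(c) shows that $(u,\beta)$ is an equilibrium. Proposition 3.5 and Theorem 5.1 give the remaining claims. ∎

## A Appendix

**Proof of Proposition 3.5.**

*Step 1: The order of the explosion.* Write $J=J_h$ and
$$n_p=J-pR_pJ=-\mathbf GR_pJ,\qquad N=\int n_p\,\rho(dp).$$
We have $|n_p|\le2\sup_{(l,\beta)}|J|$. Near $\beta$, Lemma 3.3(b) gives $J'=1$, so (3.4) becomes
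$$\int R_pJ\,\rho(dp)=\bar qJ-f-\mu=:B.$$
The function $B$ is smooth up to $\beta$, and $B''(\beta)\ne0$. Apply $\mathbf G$, which passes under the integral by (3.2). We obtain
$$uB'=N+\mathbf AB,\qquad(p-\mathbf G)n_p=u-\mu.\tag{A.1}$$

By (3.2) and dominated convergence, $N$ has a finite limit at $\beta$. Since $u\to\infty$, we must have $B'(\beta)=0$. Thus $(\beta-x)/B'(x)$ is smooth up to $\beta$. It follows that $u$ is continuous near $\beta$ and that $(\beta-x)u(x)$ has a finite limit. The limit is positive, since otherwise $S'=O((\beta-x)^{-1/2})$ and $S(\beta-)<\infty$.

*Step 2: An interior estimate.* Suppose $a_2\phi''+a_1\phi'-\lambda\phi=e$ on an interval, where $\lambda\ge0$, $a_2>0$, and $a_2,1/a_2,a_1,e,\phi$ are bounded. We claim that $\phi'$ and $\phi''$ are bounded on compact subintervals, independently of $\lambda$.

For $\lambda\ge1$ and small $\varepsilon$, compare $\pm\phi$ on $[\xi_0-d,\xi_0+d]$ with
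$$\frac{\|e\|_\infty}\lambda+\|\phi\|_\infty\frac{\cosh(\varepsilon\sqrt\lambda(\xi-\xi_0))}{\cosh(\varepsilon\sqrt\lambda\,d)}.$$
This bounds $\lambda\phi(\xi_0)$, and for $\lambda\le1$ such a bound is trivial. Then $|\phi''|\le C(1+|\phi'|)$ locally. The mean value theorem and Grönwall's inequality prove the claim.

*Step 3: Derivative bounds.* For $\xi\in(\frac12,2)$ and small $\delta$, set $\phi(\xi)=n_p(\beta-\delta\xi)$ and $U(\xi)=\delta u(\beta-\delta\xi)$. With $a,\mu$ evaluated at $\beta-\delta\xi$, the second equation in (A.1) reads
$$a\phi''+(U-\delta\mu)\phi'-p\delta^2\phi=-\delta(U-\delta\mu).$$
Suppose $U$ is bounded in $C^n_{\rm loc}$ uniformly in $\delta$, as is the case for $n=0$. Apply Step 2 successively to $\phi,\phi',\dots,\phi^{(n)}$. This bounds $\phi$ in $C^{n+2}_{\rm loc}$, uniformly in $p$ and $\delta$. Since $\rho$ is finite, the first equation in (A.1) then bounds $U$ in $C_{\rm loc}^{n+2}$. Induction and evaluation at $\xi=1$ give $u^{(n)}(\beta-\delta)=O(\delta^{-1-n})$ for every $n$. ∎

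**Proof of Lemma 4.5.**

Let $\pi_x$ be the law of $\tau_y$ in the first case. In the second, let it be the law of $\tau_{y'}$ restricted to $\{\tau_{y'}<\tau_{y_0}\}$. By (3.1) and the Markov property, there is $\delta>0$ with $\sup_{x>y_0}\mathbb E_xe^{\delta\tau_{y_0}}<\infty$, locally uniformly in $y_0$.

For $\lambda=-\delta+i\omega$, the function $\Phi(x)=\int e^{-\lambda t}\pi_x(dt)$ is bounded uniformly in $\omega$. It solves $\mathbf G\Phi=\lambda\Phi$ on $(y,y')$. Multiply this equation by $\chi^2\bar\Phi$, where $\chi$ is a real cutoff supported in that interval, and integrate against $m$. Taking real and imaginary parts and using the Cauchy–Schwarz inequality gives
$$(|\omega|-\delta)\int\chi^2|\Phi|^2dm\le4\int a(\chi')^2|\Phi|^2dm.$$

Hence, for large $|\omega|$, removing a piece of length $C|\omega|^{-1/2}$ from each end of a subinterval at least halves $\int|\Phi|^2dm$. This can be repeated $\lfloor\varepsilon|\omega|^{1/2}\rfloor$ times without entering the middle third of $(y,y')$. So some point $x^*$ of the middle third satisfies $|\Phi(x^*)|\le Ce^{-\varepsilon\sqrt{|\omega|}}$.

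From each starting point $x$ in the statement, the process must pass $x^*$ before reaching its target. The strong Markov property gives $|\Phi(x)|\le C|\Phi(x^*)|$. By Fourier inversion, $\pi_x$ has a smooth density $\varpi_x$ on $\mathbb R$ with
$$|\varpi_x^{(n)}(t)|\le C^{n+1}(2n)!\,e^{-\delta t}\,\mathbf 1_{\{t\ge0\}}.$$
Both functions in the lemma are convolutions of such a density with $\phi\mathbf 1_{[0,\infty)}$, and the result follows. ∎
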